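# Measure Once, Decide Later: One Label-Free Acquisition Policy for All Lipschitz Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Task-agnostic feature acquisition chooses which views of an instance to measure before the downstream task is known. We determine how many extra views this costs, and we give a label-free objective that nearly attains the optimal cost. The objective is the error in *denoising* a pretrained representation given the acquired views, averaged over noise levels and acquisition steps.

Assume only that the representation has second moment at most one. A $B$-view policy minimizing our objective then has risk within $O(s\sqrt{k/B}\,\log B)$ of the best $k$-view policy built for the task. This holds simultaneously for every $k$ and every task whose loss is $1$-Lipschitz in a linear image of the representation. Here $s$ is the Frobenius norm of the linear map, and each task is answered by its best rule given the acquired views. The bound involves neither the number of views nor the dimension, and it is optimal up to the logarithm. In contrast, exact minimizers of plain representation recovery can have constant regret at any budget.

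For finitely supported data with representations in the unit ball, a minimax policy removes the logarithm for each fixed $k$. For finitely supported data and linear classifiers in $\mathbb R^p$ without a margin, the worst-case budget overhead for regret $\varepsilon$ is $\Theta(p/\varepsilon^2)$ whenever $\varepsilon<1/4$ is at least inverse polynomial in $p$.

## 1 Introduction

A tissue section can be stained for only a few markers, and the resulting images are later used for questions that nobody had posed at staining time. Jain et al. (2026) formalize this situation as self-supervised test-time feature acquisition. Their method, ECHO-$k$, learns to acquire views that reproduce the representation a pretrained model would compute from all views. They find that one such policy performs nearly as well as policies trained for individual tasks.

Existing theory does not explain this finding. Jain et al. bound the degradation of a Lipschitz predictor by the recovery error, which is informative only when the budget suffices to recover the whole representation. Their regret analysis compares two greedy rules on the recovery loss in a linear Gumbel model, and involves no downstream task. Under a tight budget most of the representation stays unknown, and different tasks may need different views. The question is therefore a comparative one: *can a single policy, trained without labels, compete with the best policy for each task, and how many more views does it need?*

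We show that it can, after two changes to the recovery objective. The decoder that scores the acquired views is also shown a noisy copy of the representation, and its error is averaged over the acquisition trajectory. The noisy copy is used only to compute training rewards.

**Contributions.**

1. We prove that, under a second-moment bound, every minimizer of this objective competes with all $k$-view specialists on all Lipschitz tasks, with regret $O(s\sqrt{k/B}\log B)$ for a task of complexity $s$. The bound degrades gracefully with optimization error (Theorem 3.4).
2. We show that neither change can be dropped. Without the noise, or without the averaging over time, exact minimizers can have constant regret at any budget (Proposition 3.5).
3. For finitely supported data, we determine the worst-case price of not knowing the task up to constant factors. We do so for norm-bounded tasks, for all Lipschitz tasks and for linear classifiers, in the accuracy ranges of Table 1 (Theorems 3.6 and 3.7).

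## 2 Task-Agnostic Acquisition as a Competitive Problem

**Setup.** An instance consists of views $x=(x_1,\dots,x_d)$, which take values in standard Borel spaces and have an arbitrary joint law. A frozen encoder maps $x$ to $z^\star\in\mathbb R^p$, whose support we denote by $\mathcal Z$.

A *$B$-view policy* $\pi$ runs for $B$ steps. At each step it acquires one view or idles, as a function of the values seen so far and an independent random seed. Its *transcript* $\mathcal F_t$ is the $\sigma$-field generated by the seed and the first $t$ steps.

**Downstream tasks.** A *task* is a measurable loss $\ell(a,z)\ge0$, where $a$ ranges over a standard Borel action space and $z\in\mathcal Z$. If a label $y$ depends on $x$ only through $z^\star$, we take $\ell(a,z)=\mathbb E[\mathrm{loss}(a,y)\mid z^\star=z]$.

Let $\mathrm{Risk}(\mathcal F,\ell)$ be the infimum of $\mathbb E\,\ell(a,z^\star)$ over actions computed from $\mathcal F$ and fresh randomness. Let $\mathrm{Opt}_k(\ell)$ be the infimum of this risk over the final transcripts of all $k$-view policies. We call these policies *specialists*, since they may be designed for $\ell$. The regret of a $B$-view policy is
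$$\mathrm{Reg}_k(\pi,\ell):=\mathrm{Risk}(\mathcal F_B,\ell)-\mathrm{Opt}_k(\ell).$$

**Task complexity.** For $f:\mathcal Z\to\mathbb R$, define
$$|||f|||:=\inf\big\{\|A\|_F:\ |f(z)-f(z')|\le\|A(z-z')\|_2\ \text{ for all } z,z'\in\mathcal Z\big\},$$
and set $s(\ell):=\sup_a|||\ell(a,\cdot)|||$. Three examples:

- If $\ell(a,\cdot)$ is $L$-Lipschitz for all $a$, then $s\le L\sqrt p$. If it is an $L$-Lipschitz function of $Az$, then $s\le L\|A\|_F$.
- For the 0–1 loss with labels drawn from a softmax probe with weight matrix $W$, we have $s\le\|W\|_F/2$.
- For the 0–1 loss of a linear classifier with margin $\gamma$ on $\mathcal Z$, we have $s\le1/(2\gamma)$.

**Objective.** Let $g\sim\mathcal N(0,I_p)$ be independent of everything else. The denoising error at signal-to-noise ratio $u\ge0$ is
$$\mathrm{mmse}_u(\mathcal F):=\mathbb E\,\big\|z^\star-\mathbb E[z^\star\mid\mathcal F,\ \sqrt u\,z^\star+g]\big\|_2^2 .$$
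The case $u=0$ is representation recovery with an ideal masked encoder. For an integer $J\ge0$, define
$$\mathcal D(\mathcal F):=\frac1{J+1}\sum_{j=0}^J4^{-j}\int_0^{4^j}\mathrm{mmse}_u(\mathcal F)\,du,\qquad \overline{\mathcal D}(\pi):=\frac1B\sum_{t=1}^B\mathcal D(\mathcal F_t).\tag{1}$$
A policy is *$\eta$-optimal* if $\overline{\mathcal D}(\pi)$ is within $\eta$ of the infimum over $B$-view policies. No task or label enters (1).

## 3 Theoretical Guarantees

### 3.1 From Denoising Gains to Task Regret

**Assumption 3.1 (Normalization).** $\mathbb E\|z^\star\|_2^2\le1$.

Under this assumption $0\le\mathcal D\le1$. Also, $\mathcal D$ cannot increase when the transcript grows. The first lemma says that a specialist who cannot help with denoising has little advantage on any Lipschitz task.

**Lemma 3.2.** Let Assumption 3.1 hold. Let $\mathcal F$ and $\mathcal G$ be transcripts of two policies run on the same instance, and let $\Delta:=\mathcal D(\mathcal F)-\mathcal D(\mathcal F\vee\mathcal G)$. For every task with $s(\ell)<\infty$,
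$$\mathrm{Risk}(\mathcal F,\ell)-\mathrm{Risk}(\mathcal G,\ell)\le s(\ell)\big(2^{1-J}+2(J+1)\sqrt\Delta\big).$$

The second lemma says that a near-optimal policy passes through a time at which a given specialist cannot help with denoising.

**Lemma 3.3.** Let Assumption 3.1 hold, let $\pi$ be $\eta$-optimal, and let $\mathcal G$ be the final transcript of a $k$-view policy with an independent seed. Then there is $t\le B$ with
$$\mathcal D(\mathcal F_t)-\mathcal D(\mathcal F_t\vee\mathcal G)\le2(k/B+\eta).$$

**Proof outline.** Gaussian noise of scale $\sigma$ changes a loss by at most $\sigma s$, while the noisy representation carries at most $1/(2\sigma^2)$ nats. Neither quantity involves the dimension. For Lemma 3.2, we split the loss into dyadic scales and bound each piece by a conditional mutual information, which the I-MMSE identity converts into a denoising gain. For Lemma 3.3, we compare $\pi$ with the policy that runs the specialist first and $\pi$ afterwards. All proofs are in Appendix C.

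**Theorem 3.4.** Let Assumption 3.1 hold and let $\pi$ be an $\eta$-optimal $B$-view policy. Then, simultaneously for every $k\ge1$ and every task with $s(\ell)<\infty$,
$$\mathrm{Reg}_k(\pi,\ell)\le s(\ell)\Big(2^{1-J}+2(J+1)\sqrt{2(k/B+\eta)}\Big).\tag{2}$$
In particular, for $J=\lceil\log_4B\rceil$,
$$\mathrm{Reg}_k(\pi,\ell)\le(8+1.5\log_2B)\;s(\ell)\,\sqrt{k/B+\eta}.$$
For a fixed $k$ dividing $B$, the bound (2) also holds for any policy that proceeds in blocks of $k$ steps, each of which minimizes $\mathcal D$ at its own end to within $\eta$.

Taking $J=\lceil\log_2(4s/\varepsilon)\rceil$ and $\eta\le k/B$, an overhead of $B/k=O\big((s/\varepsilon)^2\log^2(s/\varepsilon)\big)$ gives regret $\varepsilon\le s/2$ on all tasks of complexity at most $s$. The recovery error itself may remain large. The last sentence of the theorem shows that the policy need not plan further ahead than its competitors do.

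Neither of the two changes to the recovery objective can be dropped.

**Proposition 3.5.** For every $B\ge1$ and each of the two objectives below, there is an instance with $\|z^\star\|_2\le1$ and a linear classification task with $s(\ell)\le3$ on which every minimizer has $\mathrm{Reg}_1\ge1/4$.

1. *No noise:* $\sum_{t\le B}\omega_t\,\mathbb E\|z^\star-\mathbb E[z^\star\mid\mathcal F_t]\|_2^c$, where $\omega_t\ge0$, $\omega_B>0$ and $c\in\{1,2\}$.
2. *No averaging over time:* $\mathcal D(\mathcal F_B)$.

### 3.2 The Optimal Price of Task Agnosticism

We next remove the logarithm and treat discontinuous losses. The relevant complexity is a Rademacher average in which tasks and representations exchange their usual roles. For a family $\mathcal L$ of tasks and independent uniform signs $\epsilon_i$, let
$$\mathfrak R_m(\mathcal L):=\sup_{\ell_i\in\mathcal L,\ a_i}\ \mathbb E\,\sup_{z\in\mathcal Z}\frac1m\sum_{i=1}^m\epsilon_i\,\ell_i(a_i,z).$$
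The *dual VC dimension* $D$ of a class of binary classifiers is the largest number of its members that take all $2^D$ joint sign patterns. Classifiers are scored by the 0–1 loss.

**Theorem 3.6.** Let $x$ have finite support. For all $k,m\ge1$ and every family $\mathcal L$, there is a randomized $mk$-view policy with $\mathrm{Reg}_k(\pi,\ell)\le2\mathfrak R_m(\mathcal L)$ for all $\ell\in\mathcal L$. In particular:

1. If $\|z^\star\|_2\le1$, one policy has $\mathrm{Reg}_k(\pi,\ell)\le s(\ell)\sqrt{8/m}$ for every task.
2. For a class of dual VC dimension $D$, one policy has regret $O(\sqrt{D/m})$ on every classifier in the class. Linear classifiers in $\mathbb R^p$ have $D\le p+1$.

**Theorem 3.7.** Let $B,k\ge1$. In each case below there is a finitely supported instance on which every $B$-view policy has the stated regret $\mathrm{Reg}_k$ on some task of the stated kind. In cases 1, 3 and 4, $\|z^\star\|_2=1$.

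1. If $B\ge k$: regret at least $\frac14\sqrt{k/B}$ on a task with $s(\ell)\le1$, in dimension $\lceil2B/k\rceil$.
2. If a class has dual VC dimension at least $D$ and $B\le kD/2$: regret at least $1/4$ on a classifier in the class.
3. If $2e^{-p/32}\le\varepsilon\le1/4$ and $B\le kp/(4096\,\varepsilon^2)$: regret more than $\varepsilon$ on a $1$-Lipschitz task in $\mathbb R^p$.
4. If $p^{-\kappa}\le\varepsilon<1/4$ and $B\le c_\kappa kp/\varepsilon^2$: regret more than $\varepsilon$ on a linear classifier in $\mathbb R^p$. Here $\kappa>0$ is arbitrary and $c_\kappa>0$ depends only on $\kappa$.

Case 1 shows that Theorem 3.4 is optimal up to its logarithm. Case 4 is the delicate one, because linear classifiers are correlated with one another, so views acquired for one usually help with the rest. We construct views that predict their own classifier but reveal almost nothing about the others, even jointly.

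| Task family | Overhead $B/k$ | Range |
|---|---|---|
| $s(\ell)\le s$, unit ball, any dimension | $\Theta(s^2/\varepsilon^2)$ | $\varepsilon<s/4$ |
| $1$-Lipschitz, unit ball of $\mathbb R^p$ | $\Theta(p/\varepsilon^2)$ | $2e^{-p/32}\le\varepsilon\le1/4$ |
| Linear classifiers in $\mathbb R^p$ | $\Theta_\kappa(p/\varepsilon^2)$ | $p^{-\kappa}\le\varepsilon<1/4$ |
| Any class of dual VC dimension $D$ | $\Theta(D)$ | fixed $\varepsilon<1/4$ |

*Table 1: Overhead needed for regret $\varepsilon$ on every task in the family, in the worst case over finitely supported instances.*

Finite VC dimension and finite dual VC dimension are equivalent (Assouad, 1983). Hence, for fixed $\varepsilon<1/4$, a class of classifiers admits an instance-independent overhead exactly when its VC dimension is finite.

## 4 Methodology

Objective (1) can be optimized by reinforcement learning on unlabeled, fully observed training instances.

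**Reward.** For each episode, draw $j$ uniformly from $\{0,\dots,J\}$, then $u$ uniformly from $[0,4^j]$, and then $g$. A denoiser receives $u$, the vector $\sqrt u\,z^\star+g$ and the current transcript. Let $e_t$ be its squared error after $t$ steps, and set
$$r_t:=\frac{B-t+1}{B}\,(e_{t-1}-e_t).$$
The return equals $e_0-\frac1B\sum_{t=1}^Be_t$. With the optimal denoiser, maximizing its expectation is the same as minimizing $\overline{\mathcal D}$.

**Policy input.** The policy sees only the acquired views. It never sees the noisy copy, and deployment does not require $z^\star$.

**Optimization.** Suppose a policy and a denoiser jointly bring $\mathbb E\frac1B\sum_{t=1}^Be_t$ within $\eta$ of its infimum. Replacing the denoiser by the conditional mean can only lower this loss. The policy is therefore $\eta$-optimal, and Theorem 3.4 applies.

## 5 Conclusion

A label-free policy can compete with every Lipschitz specialist at once, with a budget overhead governed by the norm of the task. Plain representation recovery does not guarantee this, but its denoising version does, at a rate within one logarithm of the optimum. For linear classifiers without a margin the dimension reappears, and the worst-case overhead is $\Theta(p/\varepsilon^2)$ in the range of Table 1.

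# Appendix

## A Impact and Limitations

The results concern population risks. We do not bound the data or computation needed to reach $\eta$-optimality, and we report no experiments. The policy of Theorem 3.6 comes from a minimax argument and is not claimed to be efficient. We do not know whether the logarithm in Theorem 3.4 is necessary for objective (1).

Risk is measured with the best rule given the acquired views. A fixed linear probe on a partial embedding may do worse.

Tasks are assumed to depend on the instance through $z^\star$. If the true loss $\ell'$ satisfies $\mathbb E\sup_a|\ell'(a,x)-\ell(a,z^\star)|\le\beta$, each upper bound increases by at most $2\beta$.

## B Related Work

**Feature acquisition.** Existing guarantees mostly compare a policy with the optimum for one fixed objective, under adaptive submodularity or related conditions (Golovin and Krause, 2011; Chen et al., 2015; Bingham, 2026). Li and Oliva (2021) and Jain et al. (2026) propose label-free objectives, without a guarantee against task-specific policies.

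**Universal features and designs.** The closest theoretical work is that of Hu et al. (2026), who seek a short representation that answers every task in a class. When the features are the task labels themselves, they place the worst-case number of features between $\Omega(D/\varepsilon)$ and $O((D/\varepsilon)\log(1/\varepsilon))$, where $D$ is the dual VC dimension. Their upper bound uses an entropy increment. In our terms, this is the case in which each task is solved exactly by one view. Our specialists are adaptive and may have arbitrary error, which raises the rate to $1/\varepsilon^2$.

In linear models, the theorem of Kiefer and Wolfowitz (1960) and spectral spanners (Indyk et al., 2020) give designs that serve all directions, at a cost that grows with the dimension. Comparing transcripts across all decision problems goes back to Blackwell (1953).

**Techniques.**

- Using a bounded information potential to find a time at which further conditioning is useless is the idea of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Eldan (2020) gives a version based on Gaussian observations.
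- Our decomposition across scales is related to chained mutual information (Asadi et al., 2018).
- The link between denoising losses and information is due to Guo et al. (2005); see also Kong et al. (2023).
- Concatenating schedules is a standard device (Streeter and Golovin, 2008).
- Theorem 3.6 combines minimax with dual uniform convergence, as do Moran and Yehudayoff (2016). Its improper prediction step resembles that of Bousquet et al. (2019).
- The moment-matching function in Theorem 3.7 comes from the $L^1$ duality used by Diakonikolas et al. (2021).

## C Proofs

We write $\nu f$ for $\int f\,d\nu$ and use natural logarithms for information quantities.

### C.1 Proof of Lemma 3.2

Let $a$ be an action computed from $\mathcal G$, with its randomness absorbed into the seed. Let $\rho$ and $\nu$ be the conditional laws of $z^\star$ given $\mathcal F$ and given $\mathcal F\vee\mathcal G$.

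Using fresh randomness, draw $a'$ from the conditional law of $a$ given $\mathcal F$. This action is available from $\mathcal F$, and
$$\mathbb E\,\ell(a',z^\star)=\mathbb E\big[\rho\,\ell(a,\cdot)\big],\qquad\mathbb E\,\ell(a,z^\star)=\mathbb E\big[\nu\,\ell(a,\cdot)\big].$$

Apply Lemma D.1 to $\ell(a,\cdot)$ and take expectations. Both $\mathbb EM_\nu$ and $\mathbb EM_\rho$ equal $\mathbb E\|z^\star\|_2^2\le1$. By Cauchy–Schwarz,
$$\mathbb E\,\ell(a',z^\star)-\mathbb E\,\ell(a,z^\star)\le s(\ell)\Big(2^{1-J}+\sum_{j=0}^J\sqrt{8\cdot4^{-j}\,\mathbb EK_j}\Big).\tag{3}$$

Put $w_j=2^jz^\star+g$. Relative entropy is invariant under scaling, so $\mathbb EK_j=I(w_j;\mathcal G\mid\mathcal F)$. Given $z^\star$, the vector $w_j$ is independent of both transcripts. The chain rule therefore gives
$$\mathbb EK_j=I(w_j;z^\star\mid\mathcal F)-I(w_j;z^\star\mid\mathcal F\vee\mathcal G).$$

The I-MMSE identity (Guo et al., 2005) states that, for any random vector $z$ with finite second moment,
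$$I(z;\sqrt U z+g)=\frac12\int_0^U\mathbb E\big\|z-\mathbb E[z\mid\sqrt u\,z+g]\big\|_2^2\,du.$$
Applying it to $\rho$ and to $\nu$ and averaging, we obtain
$$\mathbb EK_j=\frac12\int_0^{4^j}\big(\mathrm{mmse}_u(\mathcal F)-\mathrm{mmse}_u(\mathcal F\vee\mathcal G)\big)\,du.$$
Hence $\sum_j4^{-j}\mathbb EK_j=(J+1)\Delta/2$. By Cauchy–Schwarz, the sum in (3) is at most $\sqrt{8(J+1)\cdot(J+1)\Delta/2}=2(J+1)\sqrt\Delta$. Taking the infimum over $a$ finishes the proof. ∎

### C.2 Proof of Lemma 3.3

Write $\Delta_t=\mathcal D(\mathcal F_t)-\mathcal D(\mathcal F_t\vee\mathcal G)\in[0,1]$. The claim is trivial if $k>B/2$, so assume $k\le B/2$.

Let $\widetilde\pi$ run the specialist for $k$ steps and then simulate $\pi$ from its start, idling whenever $\pi$ requests a view that is already known. Its transcript at time $k+t$ contains $\mathcal F_t\vee\mathcal G$. Since $0\le\mathcal D\le1$,
$$B\,\overline{\mathcal D}(\widetilde\pi)\le k-1+\sum_{t=0}^{B-k}\mathcal D(\mathcal F_t\vee\mathcal G),\qquad B\,\overline{\mathcal D}(\pi)\ge\sum_{t=0}^{B-k}\mathcal D(\mathcal F_t)-1.$$
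By $\eta$-optimality, $\sum_{t=0}^{B-k}\Delta_t\le k+\eta B$. The sum has more than $B/2$ terms, so one of them is at most $2(k/B+\eta)$. ∎

### C.3 Proof of Theorem 3.4

Fix a specialist with transcript $\mathcal G$, and take $t$ from Lemma 3.3. Since $\mathrm{Risk}(\mathcal F_B,\ell)\le\mathrm{Risk}(\mathcal F_t,\ell)$, Lemma 3.2 bounds $\mathrm{Risk}(\mathcal F_B,\ell)-\mathrm{Risk}(\mathcal G,\ell)$ by the right side of (2). Taking the infimum over specialists proves (2).

For $J=\lceil\log_4B\rceil$, use $2^{1-J}\le2\sqrt{k/B}$ and $J+1\le\frac12\log_2B+2$.

For the blockwise policy, running the specialist is one of the options in each block. Thus
$$\mathcal D(\mathcal F_{ik})-\mathcal D(\mathcal F_{ik}\vee\mathcal G)\le\mathcal D(\mathcal F_{ik})-\mathcal D(\mathcal F_{(i+1)k})+\eta.$$
The right side telescopes over the $B/k$ blocks, so the left side is at most $k/B+\eta$ for some $i$. We conclude as before. ∎

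### C.4 Proof of Proposition 3.5

**(1)** All views are independent uniform signs. They are $x_0$, the signs $\zeta_1,\dots,\zeta_B$, and two further groups of $B+1$ signs each. Let $r=-1$ if both groups have product $+1$, and $r=1/3$ otherwise, so that $\mathbb Er=0$. Set
$$z^\star=2^{-1/2}\big(x_0r,\ \zeta_1/\sqrt B,\dots,\zeta_B/\sqrt B\big).$$

No $B$-view policy completes a group, so $r$ is independent of $x_0$ and the transcript jointly. The first coordinate of $z^\star$ therefore always has conditional mean zero. If $n_t\le t$ of the $\zeta_i$ have been read by time $t$, then
$$\|z^\star-\mathbb E[z^\star\mid\mathcal F_t]\|_2^2=\tfrac12\big(r^2+1-n_t/B\big).$$
Every minimizer thus reads all the $\zeta_i$ and nothing else.

Such a policy has error $1/2$ on the classifier $\mathrm{sign}(z_1)$, whereas reading $x_0$ gives error $1/4$. The margin is $1/(3\sqrt2)$, so $s\le3$.

**(2)** Take independent uniform signs $x_0,\xi_1,\dots,\xi_B$ as views, and set $z^\star=(x_0/2,\ \frac34\xi_1\cdots\xi_B)$. Let $\phi(b)$ be the value of $\mathcal D$ for an unobserved scalar uniform on $\{\pm b\}$. By the I-MMSE identity, $\phi$ is positive and strictly increasing for $b>0$.

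Given any transcript, the two coordinates are independent, and each is either known or uniform. Hence
$$\mathcal D(\mathcal F_B)=\phi(\tfrac12)\,\mathbb P[x_0\text{ unread}]+\phi(\tfrac34)\,\mathbb P[\text{some }\xi_i\text{ unread}].$$
The two probabilities sum to at least one. Every minimizer therefore reads all the $\xi_i$ and never $x_0$. Its regret on $\mathrm{sign}(z_1)$ is $1/2$, and this task has $s\le1$. ∎

### C.5 Proof of Theorem 3.6

There are finitely many deterministic $mk$-view policies. The regret of a mixture of them is the average of their regrets, because the seed is part of the transcript. By the minimax theorem, it suffices to fix a finitely supported distribution $\mu$ on $\mathcal L$ and $\delta>0$, and to find a policy whose $\mu$-average regret is at most $2\mathfrak R_m(\mathcal L)+\delta$.

For each $\ell$ in the support of $\mu$, fix a deterministic specialist whose action $a_\ell(x)$ has risk at most $\mathrm{Opt}_k(\ell)+\delta$. Call a choice $b=(b_\ell)_\ell$ of one action per task a *profile*, and let
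$$L(b,z):=\sum_\ell\mu(\ell)\,\ell(b_\ell,z).$$
Write $a(x)=(a_\ell(x))_\ell$ for the profile of the specialists.

Our policy draws $\ell_1,\dots,\ell_m$ independently from $\mu$ and runs their specialists. Afterwards it knows the function
$$\widehat L(z):=\frac1m\sum_{i=1}^m\ell_i\big(a_{\ell_i}(x),z\big),\qquad z\in\mathcal Z.$$
Among the finitely many profiles $a(x')$, with $x'$ in the support of $x$, it selects $\widehat b$ minimizing $\max_z[L(b,z)-\widehat L(z)]$. On task $\ell$ it plays $\widehat b_\ell$.

The true profile $a(x)$ is one of the candidates, so
$$L(\widehat b,z^\star)\le\widehat L(z^\star)+\max_z\big[L(a(x),z)-\widehat L(z)\big].$$
Condition on $x$ and average over the sampled tasks. The first term has mean $L(a(x),z^\star)$. By symmetrization, the second has mean at most $2\mathfrak R_m(\mathcal L)$. Averaging over $x$ proves the general bound.

**(1)** Regret and $s$ both scale linearly with the loss, so take $\mathcal L=\{\ell:s(\ell)<1\}$. Given $\ell_i$ and $a_i$, choose $A_i$ with $\|A_i\|_F\le1$ as in the definition of $s$.

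Maurer's (2016) inequality states that if $|\psi_i(z)-\psi_i(z')|\le\|\varphi_i(z)-\varphi_i(z')\|_2$ for all $i,z,z'$, then
$$\mathbb E\sup_z\sum_i\epsilon_i\psi_i(z)\le\sqrt2\,\mathbb E\sup_z\sum_{i,r}\epsilon_{ir}\,\varphi_i(z)_r .$$
With $\varphi_i(z)=A_iz$ and $\|z\|_2\le1$, the right side is at most $\sqrt2\,(\sum_i\|A_i\|_F^2)^{1/2}\le\sqrt{2m}$. Hence $2\mathfrak R_m\le\sqrt{8/m}$.

**(2)** Here $\ell_i(a_i,z)=(1-a_ih_i(z))/2$ for classifiers $h_i$. So $2\mathfrak R_m$ is the supremum, over the $h_i$, of the Rademacher average of the set $\{(h_i(z))_{i\le m}:z\in\mathcal Z\}$. This set has VC dimension at most $D$, so its Rademacher average is $O(\sqrt{D/m})$ (Vershynin, 2018, §8.3).

For linear classifiers, each $z$ acts on the parameters $(\theta,b)$ as a homogeneous halfspace in $\mathbb R^{p+1}$. Thus $D\le p+1$. ∎

### C.6 Proof of Theorem 3.7

We describe each instance through bits $y_1,\dots,y_N$ and convert it into views by Lemma D.2. A specialist can then read one bit, and a $B$-view policy reads at most $B/k$ bits.

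**(1)** Let $N=\lceil2B/k\rceil\le3B/k$, let the bits be independent uniform signs, and set $z^\star=y/\sqrt N$. The tasks are $\ell_i(a,z)=1-az_i$ with $a\in\{\pm1\}$, and each has $s\le1$.

Any policy reads some bit $i$ with probability at most $1/2$, and an unread bit remains uniform. Its regret on $\ell_i$ is therefore at least $1/(2\sqrt N)\ge\frac14\sqrt{k/B}$.

**(2)** Take $D$ classifiers that realize all sign patterns. Let $y$ be a uniform pattern and $z^\star$ a point realizing it. Some bit is unread with probability at least $1/2$, which gives regret at least $1/4$.

**(3)** By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most an $e^{-p/8}$ fraction of the cube. Greedy packing thus gives a set $\mathcal Z\subseteq\{\pm p^{-1/2}\}^p$ of at least $e^{p/8}$ points at pairwise Euclidean distance at least $1$. The 0–1 loss of any classifier on $\mathcal Z$ is $1$-Lipschitz.

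Apply Lemma D.3 with $f=h$ a uniformly random sign function, $\delta=4\varepsilon$ and $N=\lfloor p/(16\delta^2)\rfloor$. The range of $\varepsilon$ forces $p\ge16$, so $N\ge p/(32\delta^2)$ and $B/(kN)\le1/8$. We have $c_0=1$ and $H=F=\mathbf 1\{z=z'\}$. Hence
$$\Lambda^2\le e^{N\delta^2}/|\mathcal Z|\le e^{-p/16}\le\varepsilon^2/4.$$
The regret is at least $\frac12(4\varepsilon-\varepsilon/2-\varepsilon/2)>\varepsilon$.

**(4)** Let $L=\lceil4\kappa\rceil+4$. Let $c_0\in(0,1]$ be the distance, in $L^1$ of the standard Gaussian measure, from the sign function to the polynomials of degree less than $L$. By Hahn–Banach, there is a Borel function $\varphi:\mathbb R\to[-1,1]$ that is orthogonal to these polynomials and satisfies $\mathbb E[\varphi(G)\,\mathrm{sign}(G)]=c_0$ for $G\sim\mathcal N(0,1)$.

Suppose first that $\delta:=4\varepsilon/c_0\le1$ and that $p\ge p_\kappa$, where $p_\kappa\ge8$ is a constant fixed below. Apply Lemma D.3 with
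$$\mathcal Z=\{\pm p^{-1/2}\}^p,\qquad h(z)=\mathrm{sign}\langle\theta,z\rangle,\qquad f(z)=\varphi(\langle\theta,z\rangle),\qquad N=\lfloor p/(8\delta^2)\rfloor,$$
where $\theta\sim\mathcal N(0,I_p)$. Write $q=\langle z,z'\rangle$.

The Hermite expansion of $\varphi$ gives $F(z,z')=\sum_{j\ge L}\widehat\varphi_j^{\,2}q^j$, so $|F|\le|q|^L\le q^2$. Moreover $|H|\le1$, and $\mathbb E_{z,z'}H=0$ by the symmetry $z\mapsto-z$. Using $|(1+v)^n-1|\le n|v|e^{n|v|}$, we get
$$\Lambda^2=\mathbb E\Big[H\cdot\big((1+\delta^2F)^{N-1}-1\big)\Big]\le\frac p8\,\mathbb E\big[|q|^Le^{pq^2/8}\big]\le C_L\,p^{1-L/2}\,\mathbb E\,e^{pq^2/4}.$$
The last step uses that $|v|^Le^{-v^2/8}$ is bounded, with $v=\sqrt p\,q$.

Since $q$ is an average of $p$ independent signs,
$$\mathbb Ee^{pq^2/4}=\mathbb Ee^{G\sqrt{p/2}\,q}\le\mathbb Ee^{G^2/4}=\sqrt2.$$
So $\Lambda^2\le\sqrt2\,C_L\,p^{-2\kappa-1}$, which is at most $\varepsilon^2/4$ once $p_\kappa$ is large enough.

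Next, $N\ge p/(16\delta^2)$. If $c_\kappa\le c_0^3/2048$, it follows that $B/(kN)\le c_0/8$. Lemma D.3 then gives regret at least $\frac12(4\varepsilon-\varepsilon/2-\varepsilon/2)>\varepsilon$.

In the remaining cases, $\varepsilon\ge\min(c_0/4,\,p_\kappa^{-\kappa})$. For small enough $c_\kappa$ this implies $B\le kp/2$. Case (2), applied to the $p$ coordinate classifiers on $\{\pm p^{-1/2}\}^p$, gives regret at least $1/4>\varepsilon$. ∎

## D Technical Lemmas

### D.1 Technical Lemma 1: A Dimension-Free Transport Bound

**Lemma D.1.** Let $\nu$ and $\rho$ be probability measures on $\mathcal Z$ with finite second moments $M_\nu$ and $M_\rho$. Let $\nu_j$ and $\rho_j$ be their convolutions with $\mathcal N(0,4^{-j}I_p)$, and let $K_j=\mathrm{KL}(\nu_j\,\|\,\rho_j)$. For every $f$ with $|||f|||<\infty$,
$$|\nu f-\rho f|\le|||f|||\,\Big(2^{1-J}+\sqrt{2(M_\nu+M_\rho+2)K_0}+\sum_{j=1}^J\sqrt{6\cdot4^{-j}K_j}\Big).$$

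*Proof.* By scaling and a limit, assume $|f(z)-f(z')|\le\|A(z-z')\|_2$ with $\|A\|_F\le1$. Extend $f$ to $\mathbb R^p$ by $z\mapsto\inf_{z'\in\mathcal Z}\{f(z')+\|A(z-z')\|_2\}$, which preserves this inequality. Subtract a constant so that $f(0)=0$.

Let $P_vf(z)=\mathbb Ef(z+\sqrt v\,g)$. Then
$$\|f-P_vf\|_\infty\le\sqrt v\;\mathbb E\|Ag\|_2\le\sqrt v.\tag{4}$$
With $v_j=4^{-j}$, we have $v_{j-1}=v_j+3v_j$. The semigroup property gives
$$f=(f-P_{v_J}f)+\sum_{j=1}^JP_{v_j}(f-P_{3v_j}f)+P_1f.$$

We integrate each term against $\nu-\rho$. By (4), the first contributes at most $2\cdot2^{-J}$. By (4) and Pinsker's inequality, the $j$-th term of the sum contributes
$$\big|(\nu_j-\rho_j)(f-P_{3v_j}f)\big|\le2\sqrt{3v_j}\,\sqrt{K_j/2}=\sqrt{6v_jK_j}.$$

For the last term, $|f(w)|\le\|Aw\|_2$ gives $\nu_0f^2\le M_\nu+1$, and likewise for $\rho_0$. Identify $\nu_0$ and $\rho_0$ with their densities, and recall that $\int(\sqrt{\nu_0}-\sqrt{\rho_0})^2\le K_0$. By Cauchy–Schwarz,
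$$|\nu_0f-\rho_0f|\le\sqrt{K_0}\,\Big(\int f^2\big(\sqrt{\nu_0}+\sqrt{\rho_0}\big)^2\Big)^{1/2}\le\sqrt{2(M_\nu+M_\rho+2)K_0}.\qquad∎$$

### D.2 Technical Lemma 2: Splitting Bits into Views

**Lemma D.2.** Let $(z,y_1,\dots,y_N)$ have finite support, with $y_i\in\{\pm1\}$. For all $B$ and $k$, there is a finitely supported instance with $z^\star=z$ in which:

- each $y_i$ is determined by $k$ views;
- every $B$-view policy can be simulated by a randomized policy that adaptively reads at most $B/k$ of the $y_i$.

*Proof.* For each $i$, create $k$ views that are uniform signs conditioned on having product $y_i$. Encode $z$ by a string of signs, and split each of these in the same way into $B+1$ views. All splittings are independent, and $z$ is a function of the views.

To simulate a policy, answer each new request with a fresh uniform sign, unless it is the last unread view in the group of some $y_i$. In that case, read $y_i$ and return the forced value. This reproduces the joint law of the transcript and $(z,y)$. At most $B/k$ groups of the first kind are completed, and none of the second kind. ∎

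### D.3 Technical Lemma 3: Views That Do Not Transfer

**Lemma D.3.** Let $z,z'$ be independent and uniform on a finite set $\mathcal Z$. Let $(h,f)$ be an independent random pair of functions $h:\mathcal Z\to\{\pm1\}$ and $f:\mathcal Z\to[-1,1]$. For $\delta\in(0,1]$ and $N\ge1$, put
$$c_0=\mathbb E[h(z)f(z)],\qquad H(z,z')=\mathbb E_h[h(z)h(z')],\qquad F(z,z')=\mathbb E_f[f(z)f(z')],$$
$$\Lambda^2=\mathbb E_{z,z'}\big[H\cdot(1+\delta^2F)^{N-1}\big].$$
For all $B$ and $k$, there are a finitely supported instance and realizations $h_1,\dots,h_N$ of $h$ such that every $B$-view policy has regret at least
$$\tfrac12\Big(\delta c_0-\frac{\delta B}{kN}-\Lambda\Big)$$
on some $h_i$.

*Proof.* Draw independent copies $(h_i,f_i)$ for $i\le N$. Given these and $z$, let the bits $y_i$ be independent with mean $\delta f_i(z)$. Form the instance of Lemma D.2. A prediction whose correlation with $h_i(z)$ is $c$ has error $(1-c)/2$.

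*Specialists.* Predicting $y_i$ achieves correlation $\delta\gamma_i$, where $\gamma_i=\mathbb E_z[h_i(z)f_i(z)]$. The mean of $\gamma_i$ over the draw is $c_0$.

*Arbitrary policies.* Fix the randomness of the simulating policy and of its prediction rule. Whether the policy reads $y_i$ is a function of the other bits $y_{-i}$. Its prediction of $h_i(z)$ therefore has the form
$$\alpha(y_{-i})+\beta(y_{-i})\,y_i,\qquad|\alpha|\le1,\qquad|\beta|\le\mathbf 1\{y_i\text{ is read}\}.$$
The bits are independent given $z$, so the correlation of this prediction with $h_i(z)$ is at most
$$\Lambda_i+\delta\,\mathbb P[y_i\text{ is read}],\qquad\text{where }\Lambda_i:=\mathbb E\,\big|\mathbb E[h_i(z)\mid y_{-i}]\big|.$$
This bound persists after averaging over the policy's randomness, and the reading probabilities sum to at most $B/k$. The regret of any policy, averaged over $i$, is thus at least
$$\frac12\Big(\frac1N\sum_{i=1}^N(\delta\gamma_i-\Lambda_i)-\frac{\delta B}{kN}\Big).\tag{5}$$

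*Bounding $\Lambda_i$.* Let $\mathbb Q$ be the uniform law on $y_{-i}$. The likelihood of $y_{-i}$ given $z$, relative to $\mathbb Q$, is $\prod_{j\ne i}(1+\delta y_jf_j(z))$. Hence
$$\Lambda_i=\mathbb E_{\mathbb Q}\Big|\mathbb E_z\Big[h_i(z)\prod_{j\ne i}\big(1+\delta y_jf_j(z)\big)\Big]\Big|,$$
and Cauchy–Schwarz gives
$$\Lambda_i^2\le\mathbb E_{z,z'}\Big[h_i(z)h_i(z')\prod_{j\ne i}\big(1+\delta^2f_j(z)f_j(z')\big)\Big].$$
The pairs $(h_j,f_j)$ are independent, so the right side has mean $\Lambda^2$ over the draw. Thus $\mathbb E\Lambda_i\le\Lambda$.

Expression (5) does not depend on the policy, and its mean over the draw is at least the claimed bound. Some draw therefore attains that bound. ∎
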